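# Separating Stationary and Nonstationary Latent Variables via Environment Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

To adapt to hidden changes of environment, a forecaster must know which latent variables the environment affects. Li et al. (2024) state that the affected and unaffected blocks are identifiable under smooth densities and two variability assumptions. The first of these needs more environments than nonstationary dimensions, and the second cannot be satisfied. We replace all three assumptions by an argument that reweights the remote past so as to erase the environment. For the stationary regime of their model, an invertible transition matrix and overlapping emissions then suffice to identify all temporally informative content of the stationary block. Two environments are enough in any dimension, the mixing need only be Borel, and the stationary dynamics may be deterministic and of any finite order. We obtain necessary and sufficient conditions for recovering both blocks, and we treat dependent blocks. For first-order models we also prove stability: an error $\epsilon$ in the law of three consecutive observations causes a recovery error of at most $C\epsilon$. The constant is independent of the dimensions, the mixing and the stationary dynamics.

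## 1 Introduction

Many time series mix variables that follow a fixed mechanism with variables whose distribution is set by an unobserved environment. Separating the two tells a forecasting model what to keep and what to update when the environment changes.

Existing guarantees are mainly of two kinds. The first differentiates log-densities and assumes enough variability to solve the resulting linear system (Kong et al., 2022; Yao et al., 2022; Li et al., 2025). The second restricts the latent transitions, usually to Gaussian families (Song et al., 2023; Balsells-Rodas et al., 2026b). The block-wise theorem of Li et al. (2024, Theorem 3.1), which we improve, is of the first kind.

Both kinds exclude simple examples. Consider an oscillator $x_t=y_t(\cos s_t,\sin s_t)$ whose amplitude $y_t>0$ depends on the environment and whose phase $s_t$ advances by a fixed angle. This is a version of the motivating example of Li et al. (2024), but it has no transition density to differentiate. Moreover, the theorems above assume that the fitted distribution is exactly right.

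We start from an observation of Li et al. (2024): given the recent past, the remote past is informative only about the nonstationary block. We use it by integration. A signed reweighting of the remote past cancels what the recent past says about the next environment, and the forecast that remains depends only on the stationary block. This yields an exact characterization of block-wise identifiability (Theorem 3.1). A second argument yields a dimension-free error bound that needs no rank or overlap assumption on the fitted model (Theorem 3.4). Related work is discussed in Appendix A, and full proofs are in Appendix B.

## 2 Problem Setup

### 2.1 Data Generation Process

We write $y_t$ and $s_t$ for the nonstationary and stationary blocks, called $\mathbf z^e_t$ and $\mathbf z^s_t$ by Li et al. (2024). All spaces are standard Borel and $t\in\mathbb Z$.

A *model of order $L$* has a stationary environment process $(e_t)$ with marginal $\pi$, and an independent stationary Markov chain $(s_t)$ of order at most $L$. Given these two paths, the pairs $(y_t,x_t)$ are independent, with

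$$y_t\sim\mu_{e_t}(\cdot\mid s_t),\qquad x_t\sim g(\cdot\mid y_t,s_t),\qquad (y_t,s_t)=h(x_t)\ \text{ a.s.}\tag{1}$$

Here $h$ is a Borel encoder defined on the whole observation space. Only $(x_t)$ is observed.

The model is *uncoupled* if $\mu$ does not depend on $s_t$. It is *invertible* if $x_t$ is a function of $(y_t,s_t)$, and we then write $g$ for that function. The model of Li et al. (2024), in its stationary regime, is uncoupled and invertible, with a finite Markov environment.

For a finite Markov environment, $E$ is the number of states and $A$ is the transition matrix. We take $\pi>0$, put $\Pi=\operatorname{diag}(\pi)$, and write

$$u(x)=\big(\mathbb P(e_t=b\mid x_t=x)\big)_{b=1}^E .$$

### 2.2 Identifying the Environment-Free Distribution

Let $\Lambda(\cdot\mid s)$ be the law of $x_t$ given $s_t=s$. The *environment-free law* $Q$ is obtained by running $(s_t)$ and drawing each $x_t$ independently from $\Lambda(\cdot\mid s_t)$. It is the law the data would have if the environment were redrawn from $\pi$ at every step. Its one-time marginal equals that of the observed law $P$.

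For a stationary process $(v_t)$, define its *dynamic part* by

$$\mathcal D(v)=\sigma\big(\mathbb E[F\mid v_0]:\ F\text{ a bounded function of }(v_t)_{t\ne0}\big).$$

All σ-fields are taken modulo null sets. We call $v$ *fully dynamic* if $\mathcal D(v)=\sigma(v_0)$. For example, a first-order chain is fully dynamic if distinct states have distinct transition laws.

Hats denote a second, fitted model. By (1), the blocks of both models are functions of the same observation. The block $s$ is *block-wise identified* if $\sigma(s_0)=\sigma(\hat s_0)$, so that each is a Borel function of the other. The definition for $y$ is the same.

## 3 Identification of Latent Variables

We first characterize block-wise identifiability. We then verify the main assumption for hidden Markov environments, and finally treat approximate fits.

### 3.1 Block-wise Identification

**Theorem 3.1 (Block-wise identifiability without densities).** Consider the following assumptions on a model of order $L$.

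- **H1 (Erasable Environment).** For some $m$, with $R=x_{1-L:0}$ and $W=x_{1-L-m:0}$, there is a real Borel function $\omega(W)$ such that $\mathbb E[|\omega|\mid R]<\infty$ a.s. and
$$\mathbb E[\omega\,1\{e_1\in B\}\mid R]=\pi(B)\quad\text{for every Borel }B.$$
- **H2 (No Shared Deterministic Feature).** For every finite set $I\not\ni0$, a function of $s_0$ that is a.s. a function of $s_I$ is a.s. constant.

Let the true model satisfy H1. A *competitor* is a model of order $L$ that satisfies H1 and has the same observed law.

**(a)** Every competitor has $\hat Q=Q$ and $\mathcal D(\hat s)=\mathcal D(s)$. It is enough that the laws of $L+m+1$ consecutive observations agree, where $m$ works for both models.

**(b)** If both models are uncoupled and the true model satisfies H2, then $\mathcal D(\hat y)=\mathcal D(y)$.

**(c)** The block $s_0$ is a function of $\hat s_0$ for every competitor if and only if $s$ is fully dynamic.

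**(d)** Let the true model be uncoupled and invertible and satisfy H2. Then every uncoupled competitor block-wise identifies both $y$ and $s$ if and only if both are fully dynamic.

**Proof Sketch.** Weighting by $\omega$ turns the observed forecast into the forecast under $Q$. It does not change forecasts of $\hat s_1$, which ignore the remote past. Hence the environment-free forecasts of each model are among those of the other, and this forces $Q=\hat Q$. The dynamic part of $s$ can be read from $Q$. Conditioning on it then isolates the dynamic part of $y$. See Appendix B.1.

**Lemma 3.2 (Hidden Markov environments are erasable).** Let the environment be a finite Markov chain. Suppose the emissions $\mu_b(\cdot\mid s)$ are mutually absolutely continuous for a.e. $s$. Then, for every $L$:

1. If the model is uncoupled and $A$ is invertible or reversible, H1 holds with $m=E-1$.
2. If $A$ is invertible and the emissions are linearly independent for a.e. $s$, H1 holds with $m=1$, even for coupled blocks.
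3. If the model is uncoupled and $A$ is invertible, then $\mathcal D(y)=\sigma(u(x_0))$.

The proof is in Appendix B.2. Part 1 needs no linear independence of the emissions, and the two models may have different, unknown numbers of environments. Every stationary two-state chain is reversible, so for $E=2$ there is no condition on $A$.

**Corollary 3.3 (Two environments suffice in any dimension).** Let two models with the same observed law satisfy part 1 of Lemma 3.2. Let $g$ and $\hat g$ be homeomorphisms from $\mathbb R^{n_e}\times\mathbb R^{n_s}$ onto the same set, and let the latent marginals have full support. If $s$ is fully dynamic, then $s_t=\psi(\hat s_t)$ for a homeomorphism $\psi$.

### 3.2 Stable Identification from Three Observations

Let $\|\cdot\|$ denote the total variation norm of a measure, and $|\cdot|$ the largest absolute entry of a vector or matrix. Let $\kappa^+$ and $\kappa^-$ be the forward and backward transition kernels of $(s_t)$. We measure errors in the stationary block by

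$$\Delta(s,s')=\|\kappa^+(s,\cdot)-\kappa^+(s',\cdot)\|+\|\kappa^-(s,\cdot)-\kappa^-(s',\cdot)\|.$$

**Theorem 3.4 (Dimension-free stability).** Let the true model have order one and a Markov environment with $E\ge2$ states. Its blocks may be coupled. Assume:

- **H3 (Quantitative Rank and Overlap).** For some $\eta>0$, all entries and singular values of $A$ are at least $\eta$, and
$$\mathbb E\big[uu^\top 1\{\min_b u_b\ge\eta\}\mid s_t\big]\succeq\eta I\quad\text{a.s., where }u=u(x_t).$$

Take any fitted model of order one with an $E$-state Markov environment, and put $\epsilon=\|P_{123}-\hat P_{123}\|$, the distance between the laws of $(x_1,x_2,x_3)$. The following hold under the true law with $C=\eta^{-c}$, where $c$ is an absolute constant.

**(a)** We have $\|Q_{12}-\hat Q_{12}\|\le C\epsilon$, and there are Borel maps $\psi,\hat\psi$ with
$$\mathbb E\,\Delta(s_1,\psi(\hat s_1))\le C\epsilon,\qquad \mathbb E\,\hat\Delta(\hat s_1,\hat\psi(s_1))\le C\epsilon .$$

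**(b)** There is a Borel map $\tau$ into the permutation matrices with
$$\mathbb E|\hat u(x_1)-\tau(s_1)u(x_1)|+\mathbb E|\hat A-\tau(s_1)A\tau(s_2)^\top|\le C\epsilon .$$

**(c)** If the entries of $\pi$ differ pairwise by at least $\gamma>0$, then (b) holds with a constant $\tau$ and the bound $C\epsilon/\gamma$.

**Proof Sketch.** In the density of three observations relative to their Markov approximation, the stationary kernel cancels, however singular it is. We fix the stationary path and sample finitely many observations over it. A convexity argument recovers the density $dP_{12}/dQ_{12}$ on these samples, and simultaneous diagonalization recovers $u$ and $A$. Averaging over the samples gives the bounds. See Appendix B.3.

The theorem has several direct consequences.

- For injective deterministic dynamics, $\Delta(s,s')\ge2$ whenever $s\ne s'$. Part (a) then bounds $\mathbb P(s_1\ne\psi(\hat s_1))$.
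- In uncoupled models, $u$ and $\hat u$ are functions of $y$ and $\hat y$. Part (c) then recovers the dynamic part of the nonstationary block.
- If $\epsilon=0$, then $\tau(s_2)^\top=A^{-1}\tau(s_1)^\top\hat A$. Thus $\tau$ is constant unless $s$ has a nonconstant finite-valued feature that evolves deterministically. An irrational rotation has none, so this covers the oscillator with an irrational frequency, although it violates H2.

It also gives a finite-sample guarantee. Take $k$ candidate models and $N$ independent triples. The minimum-distance estimate has $\epsilon\le3\epsilon_{\rm best}+4\zeta$, where $\zeta$ is the largest empirical deviation over at most $k^2$ fixed sets (Devroye and Lugosi, 2001, Chapter 6). By Hoeffding's inequality, the expected errors in (a) and (b) are at most $C\big(3\epsilon_{\rm best}+4\sqrt{\log(2k^2)/(2N)}\big)$.

### 3.3 Comparison with Existing Methods

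| Identification result | Environments | Latent laws | Mixing | Fit |
|---|---|---|---|---|
| Li et al. (2024) | hidden, $E>n_e$ | smooth densities, variability | smooth, invertible | exact |
| Li et al. (2025) | continuous latent layers | smooth densities, variability | noisy, injective operators | exact |
| Balsells-Rodas et al. (2026b) | hidden, sticky | analytic Gaussian transitions | diffeomorphism | exact |
| Timilsina et al. (2026) | observed | domain variability | smooth, orthogonal blocks | exact |
| Theorem 3.1 | hidden, H1 | any stationary Markov block | Borel | exact |
| Theorem 3.4 | hidden, H3 | any first-order stationary block | Borel | approximate |

These works have strengths that ours lacks. Li et al. (2025) do not need the latents to be decodable from one observation. Balsells-Rodas et al. (2026b) allow feedback into the switching and obtain affine identification.

The comparison with Li et al. (2024) rests on two facts about their assumptions.

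**Their A2 forces $E>n_e$.** It asks for $n_e$ independent directions among the derivatives of $\nabla_{y_t}\log p(y_t\mid y_{t-1},y_{t-2})$ with respect to $y_{t-2}$. At fixed $y_t$, this gradient is a convex combination of the $E$ vectors $\nabla\log\mu_b(y_t)$. Its derivatives therefore span at most $E-1$ dimensions.

**Their A3 cannot hold.** It asks for two histories under which every non-null set not of the form $\mathcal Z^e\times B'$ has different probabilities. The two conditional laws of $y_t$ have densities. By Lyapunov's theorem, the range of a finite non-atomic vector measure is convex, so some set $B$ has probability $1/2$ under both. Then $B\times\mathcal Z^s$ violates A3.

### 3.4 Discussion of Assumptions

**Erasable Environment.** By Lemma 3.2, H1 follows from positive emissions and the full-rank condition that Li et al. (2024) impose to identify environments. It cannot simply be deleted. Let $\xi_t$ be independent signs, let $e_t=(\xi_t,\xi_{t+1})$, and let $y_t$ be $e_t$ plus standard Gaussian noise. The pairs $(y_{t,2},y_{t+1,1})$ are independent, so $y$ is Markov. If $s$ is an independent copy of $y$, the blocks can be exchanged.

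**No Shared Deterministic Feature.** H2 holds when the finite-dimensional laws of $s$ have positive densities. It cannot be deleted from (b) or (d). Let $e$ be a symmetric chain on $\{\pm1\}$ with positive invertible $A$, let $y_t$ be $e_t$ plus Gaussian noise, and let $s_t$ alternate between $\pm1$. Then $\hat e_t=s_te_t$, $\hat y_t=s_ty_t$, $\hat s_t=s_t$ is an uncoupled competitor in which $\hat y_t$ does not determine $y_t$. This also shows why $\tau$ may depend on $s$ in Theorem 3.4.

**Fully Dynamic Blocks.** Our necessity proofs use competitors with stochastic decoders, as (1) allows. The obstruction also occurs for smooth invertible models. If a block contains two coordinates of independent standard Gaussian noise, rotating them by an angle that depends on the other block preserves the observed law.

**Window and Rate.** Two observations do not suffice in Theorem 3.4: give the Markov chain $s$ the same two-time law as $y$, and exchange the arguments of $g$. The linear rate is also optimal for the transition matrix. Replacing $A$ by $(1-a)A+aI$ gives $\epsilon=O(a)$ and an error of order $a$ in (c).

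## 4 Conclusion

Erasing the environment identifies the dynamic part of the stationary block without smoothness or a large number of environments. It leads to an exact criterion for recovering both blocks, and in first-order models recovery is stable uniformly over stationary dynamics and mixing maps. The results assume stationarity in law and decodable latents. They do not address component-wise identification, and we have not optimized the exponent $c$.

## Appendix A. Related Works

**Hidden Environments.** Allman et al. (2009) identify hidden Markov models from conditionally independent views. Alexandrovich et al. (2016) use longer windows to dispense with linearly independent emissions, and the growing spans in Lemma 3.2 follow that idea. Quantitative results for conditionally independent views appear in Bhaskara et al. (2014) and De Castro et al. (2016). Our observations remain dependent given the environment, so those results do not apply directly. Once that dependence is removed, our Step 4 is a perturbed form of Jennrich's diagonalization (Harshman, 1970). Hu and Shum (2012) allow such dependence, using densities and four observations.

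**Identifiability of Latent Variables.** Hälvä and Hyvärinen (2020), Song et al. (2023) and Balsells-Rodas et al. (2026a,b) study latent representations with hidden regimes. The last of these also compares histories that share an endpoint. With observed domains, block identification is studied by Kong et al. (2022), Shrestha and Fu (2025) and Timilsina et al. (2026).

Three of our notions come from other fields. The weight $\omega$ is a bridge function in the sense of proximal causal inference (Miao et al., 2018; Cui et al., 2024). The dynamic part is a minimal sufficient statistic, akin to causal states (Shalizi and Crutchfield, 2001). Decodability in (1) is the block assumption of reinforcement learning (Efroni et al., 2021).

## Appendix B. Identification Guarantees

### B.1 Block-wise Identification

We use one fact about dynamic parts. Choose a Borel statistic $d$ that generates $\mathcal D(v)$, and put $d_t=d(v_t)$. By definition, $v_t$ is independent of all other coordinates given $d_t$. Applying this at one time after another gives:

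> **(F)** Given the path $(d_t)$, the $v_t$ are independent, and the law of $v_t$ depends only on $d_t$.

By martingale convergence, functions of finitely many coordinates suffice in the definition of $\mathcal D(v)$.

**Proof of Theorem 3.1(a).** Let $\kappa$ be the order-$L$ kernel of $s$, and define

$$M(R,\cdot)=\int\kappa(s_{1-L:0},ds)\,\Lambda(\cdot\mid s).$$

Given $(W,e_1)$, the variable $s_1$ has law $\kappa(s_{1-L:0},\cdot)$. So for bounded $\phi$,

$$\mathbb E[\phi(R,x_1)\mid W,e_1]=\Phi(R,e_1),\qquad \int\Phi(R,e)\,\pi(de)=\int\phi(R,x)\,M(R,dx).$$

H1 extends from indicators of $e_1$ to bounded functions of $(R,e_1)$ by a monotone class argument. Hence

$$\mathbb E[\omega\,\phi(R,x_1)\mid R]=\int\phi(R,x)\,M(R,dx).\tag{2}$$

For bounded $\phi(x)$, set $\phi'(x)=\int\phi\,d\hat\Lambda(\cdot\mid\hat s(x))$. In the fitted model, $\mathbb E[\phi'(x_1)\mid W]=\hat M\phi(R)$. This concerns only the law of $(W,x_1)$, so it also holds in the true model. Multiply by $\omega$ and condition on $R$. Since $\mathbb E[\omega\mid R]=1$, equation (2) gives $\hat M\phi=M\phi'$ a.s.

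By symmetry, the families $\{M\phi\}$ and $\{\hat M\phi\}$ generate the same σ-field $\mathcal F$. Now $M\phi=\mathbb E[\phi(x_1)\mid s_{1-L:0}]$ is $\mathcal F$-measurable, and $\mathcal F\subset\sigma(s_{1-L:0})$. Therefore $M\phi=\mathbb E[\phi(x_1)\mid\mathcal F]$. The same holds for $\hat M\phi$, so $M(R,\cdot)=\hat M(R,\cdot)$ a.s.

Next, start from the observed law of $R$ and generate new observations with $M$. By (2), the law of $R$ together with one new observation is absolutely continuous with respect to the observed law of $(R,x_1)$. By induction and stationarity, the last $L$ coordinates always have a law absolutely continuous with respect to that of $R$. Thus iterating $M$ and iterating $\hat M$ produce the same process. Its newly generated coordinates have law $Q$ in the first description and $\hat Q$ in the second. So $Q=\hat Q$.

Finally, let $F$ be a bounded function of $(x_t)_{t\ne0}$. Under $Q$, integrating out these observations gives $\mathbb E_Q[F\mid x_0]=\mathbb E[\bar F\mid s_0]$ for a function $\bar F$ of $(s_t)_{t\ne0}$. Every bounded $\bar F$ arises in this way, because $s_t$ is a function of $x_t$. Hence $\mathcal D(s)$ is the dynamic part of $x$ under $Q$. The same is true of $\mathcal D(\hat s)$. ∎

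**Proof of (b).** Let $d_t$ generate the common dynamic part from (a). It is a function of $s_t$ and also of $\hat s_t$. Fix a finite $I\not\ni0$ and a bounded $\phi$, and put $F=\mathbb E[\phi(y_I)\mid y_0]$. Since $y$ and $s$ are independent,

$$F=\mathbb E[\phi(y_I)\mid x_0,d_I].$$

We evaluate the right side in the fitted model. There the paths $\hat y$ and $d$ are independent. By (F), given both paths the $x_t$ are independent, with laws depending only on $(\hat y_t,d_t)$. Integrating out $x_I$ turns $\phi(y_I)$ into a bounded function $\Psi(\hat y_I,d_I)$. Thus

$$F=F_1(\hat y_0,d_I),\qquad F_1(v,a)=\mathbb E[\Psi(\hat y_I,a)\mid\hat y_0=v].$$

Condition this identity on the paths $(\hat y,d)$. As $F$ is a function of $x_0$, we get $F_0(\hat y_0,d_0)=F_1(\hat y_0,d_I)$ for some $F_0$.

Let $\nu$ be the law of $\hat y_0$. For each Borel $B$, independence gives

$$\int_B F_0(v,d_0)\,\nu(dv)=\int_B F_1(v,d_I)\,\nu(dv)\quad\text{a.s.}$$

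By H2, both sides are constant. Letting $B$ range over a countable generating algebra shows that $F_1(\cdot,d_I)$ is a.s. a fixed element of $L^1(\nu)$. So $F=F_1(\hat y_0,a)$ for some fixed $a$, and this is $\mathcal D(\hat y)$-measurable.

We have shown $\mathcal D(y)\subset\mathcal D(\hat y)$. H2 was used only for the common process $d$, so the reverse inclusion follows by symmetry. ∎

**Proof of (c).** Sufficiency follows from (a).

For necessity, let $d$ generate $\mathcal D(s)$. By (F), $d_1$ is independent of $s_{1-L:0}$ given $d_{1-L:0}$. Hence $(d_t)$ is Markov of order $L$. By (F) again, the choice $\hat e=e$, $\hat s=d$, $\hat y=(y,s)$ defines a model. If the true model is uncoupled, take $\hat y=y$ instead and let the decoder draw $s_t$ given $d_t$. That model is uncoupled.

In both cases the law of $(e,x)$ is unchanged, so H1 holds. This competitor determines $s_0$ only if $s$ is fully dynamic. ∎

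**Proof of (d).** If both blocks are fully dynamic, (a) and (b) give $\sigma(s_0)\subset\sigma(\hat s_0)$ and $\sigma(y_0)\subset\sigma(\hat y_0)$. In particular, $y_0$ is independent of $(\hat s_0,s_0)$. By invertibility, any bounded $f(\hat s_0)$ is a function of $(y_0,s_0)$. Hence

$$f(\hat s_0)=\mathbb E[f(\hat s_0)\mid y_0,s_0]=\mathbb E[f(\hat s_0)\mid s_0].$$

So $\sigma(\hat s_0)=\sigma(s_0)$, and likewise for $y$.

Necessity for $s$ was shown in (c). For $y$, let $q$ generate $\mathcal D(y)$. Take $\hat e_t=\hat y_t=q(y_t)$ and $\hat s=s$, and let the decoder draw $y_t$ given $q(y_t)$. By (F), this uncoupled model has the same observed law. Equation (2) with $\phi=1\{q(y_1)\in B\}$ shows that it satisfies H1. It determines $y_0$ only if $y$ is fully dynamic. ∎

**Proof of Corollary 3.3.** Put $\Phi=g^{-1}\circ\hat g$. By Theorem 3.1(c), the second component of $\Phi$ equals a function of $\hat s$ almost everywhere, for a product measure of full support. By Fubini and continuity, it equals a continuous surjection $\psi(\hat s)$ everywhere.

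Fix $s$. The sets $\Phi(\mathbb R^{n_e}\times\{\hat s\})$ with $\psi(\hat s)=s$ partition $\mathbb R^{n_e}\times\{s\}$. They are relatively open by invariance of domain, so by connectedness there is only one. Thus $\psi$ is a continuous bijection of $\mathbb R^{n_s}$, and invariance of domain makes it a homeomorphism. ∎

### B.2 Erasability of Hidden Markov Environments

**Proof of Lemma 3.2.** The law of $x_t$ given $(e_t,s_t)=(b,s)$ has density $u_b/\pi_b$ with respect to $\Lambda(\cdot\mid s)$. Put $D_t=\Pi^{-1}\operatorname{diag}(u(x_t))$. This matrix is bounded, has positive diagonal a.s., and has conditional mean $I$ given $s_t$. Define

$$\alpha=\pi^\top D_{1-L-m}A\cdots D_{-L}A,\qquad \Gamma=D_{1-L}A\cdots D_0A .$$

With respect to $Q$, the measure $\mathbb P(W\in\cdot\,,e_1=b)$ has density $(\alpha\Gamma)_b$, and $R$ has density $\pi^\top\Gamma\mathbf 1$. Let $\Sigma_R=\mathbb E_Q[\alpha^\top\alpha\mid R]$. For $\omega=\alpha v(R)$, which is conditionally bounded given $R$,

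$$\big(\mathbb E[\omega1\{e_1=b\}\mid R]\big)_b=\frac{v^\top\Sigma_R\Gamma}{\pi^\top\Gamma\mathbf 1}.$$

So H1 holds if $\pi^\top$ lies in the row space of $\Sigma_R\Gamma$ a.s. The minimum-norm solution $v(R)$ is Borel.

*Part 2.* Here $\alpha=u(x_{-L})^\top A$. The coordinates of $u$ are linearly independent under a.e. $\Lambda(\cdot\mid s)$, so $\Sigma_R$ is invertible. So is $\Gamma$.

*Part 1.* Under $Q$ the $D_t$ are i.i.d., and $\alpha$ is independent of $R$. The row space of $\Sigma_R$ is therefore $V_m$, where

$$V_0=\operatorname{span}(\pi^\top),\qquad V_{k+1}=\operatorname{span}\{vDA: v\in V_k,\ D\in\operatorname{supp}D_0\}.$$

Averaging over $D$ gives $V_0\subset V_1$. By induction the spaces increase, and once two consecutive spaces agree they stay constant. Hence $V=V_{E-1}$ satisfies $VDA\subset V$ for all $D$ in the support. Also, $V$ lies in the row space of $A$.

For positive $D$, the map $v\mapsto vDA$ is injective on that row space. This is clear if $A$ is invertible. If $A$ is reversible, then $A\Pi^{-1}$ is symmetric. For $v=zA$ with $vDA=0$, we get

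$$0=vDA\Pi^{-1}z^\top=vD\Pi^{-1}v^\top,$$

so $v=0$. In both cases $V\Gamma=V$ a.s., and this space contains $\pi^\top$.

*Part 3.* In an uncoupled model, $u$ is a function of $y$. Every $\mathbb E[F\mid y_0]$ in the definition of $\mathcal D(y)$ is linear in $u(x_0)$, which gives one inclusion.

For the other, averaging $VDA\subset V$ gives $VA\subset V$. Invertibility gives $VA=V$, and then $VD\subset V$. Taking $\pi^\top D$ shows that $V$ contains $u'^\top$ for every $u'$ in the support of $u$.

Now compute $\alpha$ from $y_{1-E:-1}$. Each $v\in V$ equals $\mathbb E_Q[F\alpha]$ for a bounded function $F$ of this window, and then $\mathbb E[F\mid y_0]=v\Pi^{-1}u(x_0)$. Since $\Pi^{-1}$ is positive definite, these quantities determine $u(x_0)$. ∎

### B.3 Stable Identification

**Proof of Theorem 3.4.** Here $O(a)$ denotes a quantity bounded by $\eta^{-c}a$ for an absolute constant $c$. H3 gives $2\le E\le1/\eta$ and $\pi_b\ge\eta$. All vectors and matrices below have size $O(1)$, so the usual norms are interchangeable.

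Put $G=A\Pi^{-1}$. Its entries lie in $[\eta,1/\eta]$, its inverse is $O(1)$, and $G\pi=G^\top\pi=\mathbf 1$. For observations $x,x',x''$ with posteriors $u,u',u''$, define

$$K(x,x')=u^\top Gu',\qquad T(x,x',x'')=u^\top G\operatorname{diag}(u')Gu'',\qquad \rho=\frac{T(x,x',x'')}{K(x,x')K(x',x'')}.$$

Then $P_{12}=K\,Q_{12}$ and $P_{123}=T\,Q_{123}$. Moreover $K\in[\eta,\eta^{-1}]$, $T\in[\eta^2,\eta^{-2}]$ and $\rho\in[\eta^4,\eta^{-4}]$.

Define the fitted quantities in the same way, using any simplex-valued Borel version of $\hat u$. Where the denominator vanishes, so does $\hat T$, and we set $\hat\rho=0$.

We use the following consequence of the triangle inequality, for probability measures $\beta,\hat\beta$ and kernels $k,\hat k$:

$$\int\|k(x,\cdot)-\hat k(x,\cdot)\|\,\beta(dx)\le2\|\beta\otimes k-\hat\beta\otimes\hat k\|.\tag{3}$$

**Step 1: the ratio $\rho$ is stable.** Let $P^\circ=P_{12}(dx_1,dx_2)P(dx_3\mid x_2)$. Since $Q$ is Markov, $P^\circ$ has density $K(x_1,x_2)K(x_2,x_3)$ with respect to $Q_{123}$. So $P_{123}=\rho P^\circ$, and likewise for the fitted model. By (3), $\|P^\circ-\hat P^\circ\|\le3\epsilon$.

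With $r=\rho/(1+\rho)$ we have $P_{123}=r(P_{123}+P^\circ)$. Subtracting the fitted identity gives

$$\int|r-\hat r|\,d(P_{123}+P^\circ)\le5\epsilon.$$

The bounds on $\rho$ and $T$ now yield

$$\mathbb E_Q\min(1,|\rho-\hat\rho|)=O(\epsilon).\tag{4}$$

**Step 2: reduction to finitely many points.** Draw $s_0,\dots,s_5$ from the true chain. Given this path, draw independent $x_t^0,\dots,x_t^n\sim\Lambda(\cdot\mid s_t)$, where $n=\lceil1000/\eta^2\rceil$. Write $u_t^j=u(x_t^j)$, and drop $t$ when it is clear. Call an index $j\ge1$ *good* at time $t$ if all entries of $u_t^j$ are at least $\eta$.

Let $\mathcal G$ be the event that, at all six times,

$$\frac1n\sum_{j\text{ good}}u^ju^{j\top}\succeq\frac\eta2I,\qquad \Big\|\frac1n\sum_{j=1}^nu^j-\pi\Big\|_2\le\frac\eta8 .\tag{5}$$

By H3, the identity $\mathbb E[u\mid s]=\pi$ and Chebyshev's inequality in the Frobenius and Euclidean norms, $\mathcal G$ fails with conditional probability at most $6(4+64)/(n\eta^2)<1/2$ given the path. It does not involve the points of index $0$. On $\mathcal G$, every $a\in\mathbb R^E$ is a combination of the good $u^j$, with coefficients that are linear in $a$ and of size $O(|a|)$.

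Let $\delta$ be the maximum of $\min(1,|\rho-\hat\rho|)$ over all sampled triples at consecutive times. Each triple has law $Q_{123}$, so (4) gives $\mathbb E\delta=O(\epsilon)$.

In Steps 3 and 4 we work on $\mathcal G$ and assume $\delta\le\delta_0$, where $\delta_0$ is a sufficiently high fixed power of $\eta$. Then $\hat\rho>0$, so $\hat K>0$ on all adjacent sampled pairs.

At each time, add a formal point $*$ with $u^*=\pi$ and $\hat u^*=\hat\pi$. Then $K=\hat K=1$ if either argument is $*$. Also $\rho=\hat\rho=1$ if the first or last argument is $*$.

Let $\bar u$ and $\Sigma$ be the averages of $u^j$ and $u^ju^{j\top}$ over $0\le j\le n$. By (5), $\Sigma\succeq(\eta/3)I$ and $\|\bar u-\pi\|_2\le\eta/6$. Therefore

$$w_j=\frac{1+u^{j\top}\Sigma^{-1}(\pi-\bar u)}{n+1}\quad\text{satisfies}\quad w_j\ge\frac1{2n+2},\qquad\sum_{j=0}^n w_ju^j=\pi .\tag{6}$$

In particular, $\sum_jw_j=1$.

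**Step 3: recovery of $K$.** Fix $t\in\{1,2,3\}$, and let $i,k,j$ index points at times $t-1,t,t+1$. Consider vectors indexed by $j\in\{0,\dots,n,*\}$, with pointwise products and quotients. Put

$$V=\{(a^\top u^j)_j:a\in\mathbb R^E\},\qquad \hat V=\{(a^\top\hat u^j)_j:a\in\mathbb R^E\}.$$

Both spaces contain the constants, and $\dim\hat V\le E=\dim V$. Set $f_k=\hat K(k,\cdot)/K(k,\cdot)$, so that $f_k(*)=1$.

*Nearby subspaces.* For good $k$, let $V_k=\hat V/f_k$. The vector

$$\hat\rho(i,k,\cdot)K(i,k)K(k,\cdot)=\frac{K(i,k)}{\hat K(i,k)}\,\frac{\hat T(i,k,\cdot)}{f_k}$$

belongs to $V_k$ and is within $O(\delta)$ of $T(i,k,\cdot)$.

The matrix $G\operatorname{diag}(u^k)G$ has inverse $O(1)$. By (5), each $v\in V$ is therefore a combination of the vectors $T(i,k,\cdot)$, with coefficients linear in $v$ and of size $O(|v|)$. Using the same coefficients on the vectors above defines a linear map $J_k:V\to V_k$ with $|J_kv-v|\le O(\delta)|v|$.

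This map is injective, hence onto by the dimension bound. So every $\tilde v\in V_k$ is within $O(\delta)|\tilde v|$ of $V$. For $\tilde v\in V_k$ and $v\in V$, it follows that

$$\Big|\tilde v(*)-\sum_jw_j\tilde v(j)\Big|\le O(\delta)|\tilde v|,\tag{7}$$

$$|\tilde v-v|\le O(1)\max_{j\text{ good}}|\tilde v(j)-v(j)|+O(\delta)|v|.\tag{8}$$

For (7), the left side vanishes on $V$ by (6). For (8), elements of $V$ are controlled by their good coordinates by (5). This leaves an error $O(\delta)|\tilde v|$, which we absorb using $|\tilde v|\le|v|+|\tilde v-v|$.

*Convexity.* Let $k,l$ be good. Put $p_k=J_k\mathbf 1/(J_k\mathbf 1)(*)=\mathbf 1+O(\delta)$ and $\chi=f_kp_k/(f_lp_l)$. Since $f_kp_k$ and $f_lp_l$ lie in $\hat V$,

$$p_l(\chi-1)\in V_l,\qquad p_k(\chi^{-1}-1)\in V_k,$$

and both vectors vanish at $*$. Let $Z=\max_j\max(\chi_j,\chi_j^{-1})$. Apply (7) to both vectors and add:

$$\frac{(Z-1)^2}{(2n+2)Z}\le\sum_jw_j(\chi_j+\chi_j^{-1}-2)\le O(\delta)(Z-1).$$

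The first inequality holds because every summand is nonnegative. Hence $Z=1+O(\delta)$, and so $f_k/f_l=1+O(\delta)$.

*Normalization and extension.* Repeat the argument in reversed time, with $G^\top$ and the window $(t,t+1,t+2)$. It gives $f_k(j)/f_k(j')=1+O(\delta)$ for good $j,j'$. So there is $\lambda>0$ such that $f_k(j)=\lambda(1+O(\delta))$ whenever $k$ and $j$ are both good.

For good $k$, apply (8) to $\tilde v=\lambda/f_k$ and $v=\mathbf 1$. This gives $\lambda/f_k=1+O(\delta)$ at every index. Evaluating at $*$ gives $\lambda=1+O(\delta)$. Thus $f_k=1+O(\delta)$ for good $k$. By the reversed argument, $\hat K(k,j)=K(k,j)+O(\delta)$ for every $k$ and good $j$.

Since $\hat V=f_kV_k$ for good $k$, inequality (8) now holds for $\tilde v\in\hat V$ as well. Apply it to $\hat K(k,\cdot)$ and $K(k,\cdot)$ for arbitrary $k$. We obtain

$$\hat K=K+O(\delta)\quad\text{on all sampled pairs at times }(1,2),(2,3),(3,4).\tag{9}$$

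**Step 4: recovery of the labels.** Fix $t\in\{2,3\}$. By (9), $\hat T=T+O(\delta)$ on the triples centered at $t$. Take linear combinations over the first and last indices, with $O(1)$ coefficients, to cancel the factors $u^{i\top}G$ and $Gu^j$. This gives $E\times E$ matrices $N,N'$ such that

$$N\operatorname{diag}(\hat u^k)N'=\operatorname{diag}(u^k)+O(\delta)\qquad(0\le k\le n).$$

Let $I_b$ be the projection onto coordinate $b$. Combinations over $k$ give diagonal matrices $F_b$ with $NF_bN'=I_b+O(\delta)$. Their sum $F$ satisfies $NFN'=I+O(\delta)$, so $N$, $F$ and $N'$ are invertible. Hence

$$NF_bF^{-1}N^{-1}=I_b+O(\delta).$$

By Gershgorin's theorem, the diagonal matrix $F_bF^{-1}$ has one entry $1+O(\delta)$, and its other entries are $O(\delta)$. These matrices sum to $I$, so the positions of their large entries define a permutation matrix $\tau_t$.

The diagonal matrix $\big(\operatorname{diag}(\hat u^k)-\sum_bu_b^kF_b\big)F^{-1}$ is similar, through $N$, to a matrix of size $O(\delta)$. Its entries are therefore $O(\delta)$. Thus

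$$\hat u^k=F(\tau_tu^k+O(\delta)).$$

Put $\theta=F\mathbf 1$ and sum the coordinates. We get $(\theta-\mathbf 1)^\top\tau_tu^k=O(\delta)|\theta|$ for all $k$. By (5), $|\theta-\mathbf 1|\le O(\delta)|\theta|$, so $F=I+O(\delta)$. Consequently,

$$\hat u_t^k=\tau_tu_t^k+O(\delta),\qquad\hat\pi=\tau_t\pi+O(\delta).\tag{10}$$

The second statement is the first at the point $*$. It follows from (8) for the space $\hat V$ at time $t$, applied to each coordinate.

Finally, take linear combinations in (9) at times $(2,3)$ and use (10):

$$(I+O(\delta))\,\hat G\,(I+O(\delta))=\tau_2G\tau_3^\top+O(\delta).$$

As $\hat A=\hat G\hat\Pi$, this gives

$$\hat A=\tau_2A\tau_3^\top+O(\delta).\tag{11}$$

**Step 5: averaging.** By Markov's inequality, $\mathbb P(\delta>\delta_0)=O(\epsilon)$. Given the path, $\mathcal G$ has probability at least $1/2$ and is independent of the points of index $0$. So (9) implies

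$$\mathbb E_Q\min(1,|K-\hat K|)=O(\epsilon).$$

*Part (a).* The measure $\tilde Q=\hat P_{12}/\max(\hat K,\eta)$ is then within $O(\epsilon)$ of $Q_{12}=P_{12}/K$. It satisfies $\tilde Q\le\hat Q_{12}$ and has mass $1-O(\epsilon)$. Hence $\|Q_{12}-\hat Q_{12}\|=O(\epsilon)$.

The forward and backward kernels of $\hat Q_{12}$ depend only on $\hat s$. Push them forward by the true encoder of $s$, and call the results $\Psi^\pm(\hat s)$. By (3),

$$\mathbb E\|\kappa^\pm(s,\cdot)-\Psi^\pm(\hat s)\|=O(\epsilon).$$

Let $s'$ be a conditionally independent copy of $s$ given $\hat s$. The triangle inequality gives $\mathbb E\Delta(s,s')=O(\epsilon)$. Write $s'=\psi(\hat s,\xi)$ with an independent uniform variable $\xi$, and fix a value of $\xi$ that is no worse than average. This gives $\psi$. Exchanging the two models gives $\hat\psi$, and passing from the fitted marginal to the true one costs at most $4\epsilon$.

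*Part (b).* Put $\ell(s,\tau)=\mathbb E[\,|\hat u-\tau u|\mid s]$. Let $\tau(s)$ be its first minimizer in a fixed ordering of the permutations.

Let $\tau_t'$ be the first minimizer of $\max_{1\le k\le n}|\hat u_t^k-\tau u_t^k|$. It does not involve the points of index $0$. By (5) and (10), it equals $\tau_t$ on $\mathcal G\cap\{\delta\le\delta_0\}$. Hence (10) at $k=0$ gives

$$\mathbb E[1_{\mathcal G}\,\ell(s_t,\tau_t')]=O(\epsilon),\qquad\text{so}\qquad \mathbb E\,\ell(s,\tau(s))=O(\epsilon).$$

For $b\ne b'$, H3 gives $\mathbb E[\,|u_b-u_{b'}|\mid s]\ge\mathbb E[(u_b-u_{b'})^2\mid s]\ge2\eta$. By the triangle inequality, every $\tau\ne\tau(s)$ therefore has $\ell(s,\tau)\ge\eta$. So $\mathbb P(\mathcal G,\ \tau_t'\ne\tau(s_t))=O(\epsilon)$. Averaging (10) and (11) now gives

$$\mathbb E|\hat A-\tau(s_2)A\tau(s_3)^\top|+\mathbb E|\hat\pi-\tau(s_2)\pi|=O(\epsilon).\tag{12}$$

By stationarity, this proves (b).

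*Part (c).* Let $\bar\tau$ minimize $|\hat\pi-\tau\pi|$. Every other permutation has $|\hat\pi-\tau\pi|\ge\gamma/2$. By (12), $\mathbb P(\tau(s)\ne\bar\tau)=O(\epsilon/\gamma)$. The integrands in (b) are bounded by one, so replacing $\tau(s)$ by $\bar\tau$ proves (c). ∎
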